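\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that Gradient Descent Learns Two-layer Neural Networks
under Neural Tangent Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nitanda, Chinot, and Suzuki proved that gradient descent on the logistic loss trains a smooth two-layer network of moderate width to a small classification error, provided that a neural tangent model separates the data with a margin. Their proof and its successors control the test error through Rademacher complexity or algorithmic stability. We give a short proof that needs neither. The derivative of the logistic loss changes by only a constant factor when its argument moves by a constant. This lets us replace the network by its linearization and then add Gaussian noise to the weights, after which generalization follows from the inequalities of Markov and Jensen. The only result we quote is Hoeffding's lemma. The proof covers both hyperparameter settings of the original theorem. It also shows that polylogarithmic width and $\tilde O(1/\epsilon)$ samples suffice for error $\epsilon$, with high probability and in any dimension.
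\end{abstract}

\section{Introduction}
Near its initialization, a wide neural network behaves like a linear model whose features are its parameter gradients \citep{jacot}. \citet{ncs} showed that, for classification, it is enough for this \emph{neural tangent model} to separate the data with a margin. Their main theorem (Theorem 1 there, made formal in Corollary 3) says that gradient descent then reaches an expected classification error $\epsilon$ with high probability, at widths as small as $O(1/\epsilon)$. The purpose of this paper is to prove that theorem by elementary means.

\paragraph{Our contributions.}
Our proof consists of a first-order Taylor estimate and three short propositions. The first provides a good reference point. The second shows that gradient descent approaches this point as long as the training loss exceeds $\epsilon$. The third compares training and test performance for linear functions.

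The main simplification is in the passage to the test error. The function $q(s)=1/(1+e^s)$ satisfies
\begin{equation}\label{eq:shift}
q(s-b)\le e^b q(s)\qquad(s\in\Real,\ b\ge0).
\end{equation}
An error of size one in the output therefore costs only a constant factor in the risk. We use this twice, for the linearization error and for Gaussian noise in the weights. As a result, we never have to measure the complexity of a class of networks or compare two runs of gradient descent.

In the following statement, $m$ is the width, $m^{-\beta}$ with $\beta\in[0,1)$ is the output scale, $\eta$ is the learning rate, and $n$ is the sample size.

\begin{theorem}[Informal]\label{thm:informal}
Let the data distribution be separable with a fixed margin by a neural tangent model with bounded weights. If $h=\eta m^{1-2\beta}=O(1)$ and
\[
m^{1-\beta}=\Omega(\log^2(1/\epsilon)),\qquad
hT=\Omega(\epsilon^{-1}\log^2(1/\epsilon)),\qquad
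n=\Omega(\epsilon^{-1}\log^2(1/\epsilon)),
\]
then, with high probability, one of the first $T$ iterates of gradient descent has expected classification error at most $\epsilon$. This includes the two settings of \citet{ncs}:
\begin{align*}
&\text{(i)}\ \ \beta\in[0,1),\ m=\Omega(\epsilon^{-1/(1-\beta)}),\ T=\Theta(\epsilon^{-2}),\ \eta=\Theta(m^{2\beta-1}),\ n=\tilde\Omega(\epsilon^{-4}),\\
&\text{(ii)}\ \ \beta=0,\ m=\tilde\Theta(\epsilon^{-3/2}),\ T=\tilde\Theta(\epsilon^{-1}),\ \eta=\Theta(m^{-1}),\ n=\tilde\Omega(\epsilon^{-2}).
\end{align*}
\end{theorem}

\begin{table}[t]
\caption{Guarantees of error $\epsilon$ for full-batch gradient descent on two-layer networks at a fixed margin. Powers of $\epsilon$ are given up to logarithms, and ``h.p.'' means with high probability over the sample.}
\label{tab:comparison}
\begin{center}\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccccc}
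\toprule
& Activation & Test error via & Guarantee & $m$ & $n$ & $T$\\
\midrule
\citet{ncs}, (i) & Smooth & Rademacher & h.p. & $\epsilon^{-1}$ & $\epsilon^{-4}$ & $\epsilon^{-2}$\\
\citet{ncs}, (ii) & Smooth & Rademacher & h.p. & $\epsilon^{-3/2}$ & $\epsilon^{-2}$ & $\epsilon^{-1}$\\
\citet{jt} & ReLU & Rademacher & h.p. & polylog & $\epsilon^{-2}$ & $\epsilon^{-1}$\\
\citet{chen} & ReLU & Rademacher & h.p. & polylog & $\epsilon^{-2}$ & $\epsilon^{-1}$\\
\citet{tt} & Smooth & Stability & in mean & polylog & $\epsilon^{-1}$ & $\epsilon^{-1}$\\
\textbf{This paper} & Smooth & Gaussian shift & h.p. & polylog & $\epsilon^{-1}$ & $\epsilon^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Related work.}
The closest later analyses are those of \citet{jt} and \citet{chen} for ReLU networks and of \citet{tt} for smooth ones. Table~\ref{tab:comparison} compares the results, and Section~\ref{sec:review} compares the proofs. Polylogarithmic width and, in expectation, the rate $\tilde O(1/n)$ are already known from these papers.

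Our optimization step is a condensed form of a known argument. Tracking the distance to a scaled separator is the method of \citet{jt}, with roots in the perceptron analysis of \citet{novikoff}. \citet{chen} observed that optimization tolerates a linearization error of constant size. Lengthening the separator to absorb a large learning rate is an idea of \citet{wu}. What we add is to tolerate a constant linearization error at test points as well, and to use the same inequality \eqref{eq:shift} for the linear problem that remains.

\paragraph{Other related work.}
The proof of Proposition~\ref{prop:linear} is a PAC-Bayesian argument written out from first principles. Gaussian perturbation of linear classifiers is due to \citet{langford} and \citet{mcallester}, and the exponential moment is of the kind used by \citet{catoni}. \citet{nakakita} applies the PAC-Bayesian method to dimension-free concentration in logistic regression. For deep networks, rates of order $1/n$ were obtained by \citet{ttm} through stability, and by \citet{li} through the Rademacher bound of \citet{srebro} for smooth losses. The latter route was already noted by \citet{jt}.

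\section{Preliminary}
This section fixes the model and introduces coordinates in which all values of $\beta$ can be treated together. All norms are Euclidean.

\subsection{Problem Setting}
Let $\nu$ be a distribution of examples $z=(x,y)\in\Real^d\times\{-1,1\}$, and let $S=(z_i)_{i=1}^n$ be an i.i.d.\ sample from it. We write $\E_\nu$ for the expectation over $z\sim\nu$ and $\E_n$ for the average over $S$. The network has fixed signs $a_r\in\{-1,1\}$ and trainable weights $\Theta=(\theta_r)_{r=1}^m\in\Real^{md}$:
\[
f_\Theta(x)=m^{-\beta}\sum_{r=1}^m a_r\sigma(\theta_r^\top x).
\]
With $\ell(s)=\log(1+e^{-s})$, its training loss and expected classification error are
\[
\risk(\Theta)=\E_n[\ell(yf_\Theta(x))],\qquad
\err(\Theta)=\Prob_{(x,y)\sim\nu}[yf_\Theta(x)\le0].
\]
Gradient descent is the iteration $\Theta^{(t+1)}=\Theta^{(t)}-\eta\nabla\risk(\Theta^{(t)})$. The loss $\ell$ is convex, $q=-\ell'$ is decreasing with values in $(0,1)$, and $q(s)\le\ell(s)\le e^{-s}$.

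\subsection{Normalized Coordinates}
We identify $\Theta$ with $w=m^{1/2-\beta}(\Theta-\Theta^{(0)})$, and write $\risk(w)$ and $\err(w)$ accordingly. The margin of an example, its gradient in $w$, and the tangent feature are
\[
F_w(z)=yf_\Theta(x),\qquad
g_w(z)=m^{-1/2}\bigl(ya_r\sigma'(\theta_r^\top x)\,x\bigr)_{r=1}^m,\qquad
\phi(z)=g_0(z).
\]
We usually omit the argument $z$. With $h=\eta m^{1-2\beta}$, gradient descent becomes
\begin{equation}\label{eq:gd}
w_0=0,\qquad w_{t+1}=w_t+h\,\E_n[q(F_{w_t})\,g_{w_t}].
\end{equation}

\section{Brief Review of Earlier Proofs}\label{sec:review}
\citet{ncs} combine a descent lemma with a lower bound on the tangent kernel to obtain a slow convergence rate. They feed this into an approximate convexity inequality to obtain a faster rate, and bound the length of the trajectory by a dyadic decomposition. They then estimate the Rademacher complexity of the reachable networks by convex hulls, two covering arguments, and Dudley's integral.

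\citet{jt} shorten the optimization analysis using the homogeneity of ReLU. They need a further argument to bound the movement of each neuron. Their test bound relies on Rademacher theory, and hence on bounded differences, symmetrization, and contraction. \citet{chen} dispense with homogeneity, but their test bound for gradient descent either grows with the width or contains the linearization error as an additive term.

\citet{tt} treat smooth activations with $\beta=1/2$. They use upper and lower bounds on the Hessian of the loss, a descent lemma, a local quasi-convexity property, and a stability analysis of the trajectory. The resulting bound is in expectation over the sample, so by itself it does not give the logarithmic dependence on the failure probability that the original theorem has.

The proof below keeps one ingredient of these analyses, the distance to a reference point. It uses none of the other tools just listed.

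\section{Convergence and Generalization Analysis}
We work under the assumptions of \citet{ncs} and keep their labels.

\begin{assumption}\label{ass}\leavevmode
\begin{description}
\item[(A1)] On the support of $\nu$ we have $\|x\|\le1$. The activation is $\mathcal C^2$, with $|\sigma'|\le K_1$ and $|\sigma''|\le K_2$ for some $K_1,K_2>0$.
\item[(A3)] The width $m$ is even. For $r\le m/2$, the vectors $\theta_r^{(0)}$ are i.i.d.\ with law $\mu_0$ and independent of $S$, and $\theta^{(0)}_{r+m/2}=\theta_r^{(0)}$, $a_r=1$, $a_{r+m/2}=-1$.
\item[(A4)] There are $\rho>0$ and a measurable $v:\Real^d\to\Real^d$ with $\|v(\theta)\|\le1$ for all $\theta$, such that
$\E_{\theta\sim\mu_0}[y\,\sigma'(\theta^\top x)\,x^\top v(\theta)]\ge\rho$ on the support of $\nu$.
\end{description}
\end{assumption}

\paragraph{Remark.}
Their assumption (A2), a sub-Gaussian tail for $\mu_0$, is not needed. By (A3), $F_0=0$. From now on, all examples are taken in the support of $\nu$, so (A1) gives $\|g_w\|\le K_1$ for every $w$.

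\subsection{Main Results}
Fix $\epsilon,\delta\in(0,1)$, $\beta\in[0,1)$, and any learning rate $\eta>0$. Put
\[
L=\log\frac2\epsilon+2+\frac{hK_1^2}{2},\qquad R=\frac{2L}{\rho},
\]
and let $t_*$ be the first time $t$ at which $\risk(w_t)\le\epsilon$.

\begin{theorem}[Global Convergence]\label{thm:opt}
Let Assumption~\ref{ass} hold, and let the integers $m$ and $T$ satisfy
\begin{equation}\label{eq:conditions}
m\ge\frac{16K_1^2}{\rho^2}\max\Bigl\{L,\log\frac2\delta\Bigr\},\qquad
m^{1-\beta}\ge2K_2R^2,\qquad
hT\ge\frac{R^2}{\epsilon}.
\end{equation}
Then, with probability at least $1-\delta/2$, we have $t_*<T$ and $\|w_{t_*}\|\le2R$.
\end{theorem}

\begin{theorem}[Generalization Bound]\label{thm:gen}
Under the same hypotheses, with probability at least $1-\delta$ over the initialization and the sample, $t_*<T$ and
\[
\err(w_{t_*})\le131\,\epsilon+\frac{32K_1^2R^2+16\log(2/\delta)}{n}.
\]
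\end{theorem}

The main theorem of \citet{ncs} follows by substitution.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass} hold, and let $\epsilon\le1/2$, $h\le h_0$, and $m\ge16K_1^2\rho^{-2}\log(2/\delta)$. There is a constant $C=C(K_1,K_2,h_0)$ such that, if
\begin{equation}\label{eq:simple}
m^{1-\beta}\ge\frac{C\log^2(1/\epsilon)}{\rho^2},\qquad
hT\ge\frac{C\log^2(1/\epsilon)}{\rho^2\epsilon},\qquad
n\ge\frac C\epsilon\Bigl(\frac{\log^2(1/\epsilon)}{\rho^2}+\log\frac2\delta\Bigr),
\end{equation}
then $\min_{t<T}\err(\Theta^{(t)})\le\epsilon$ with probability at least $1-\delta$. In particular, this holds in each of the following settings, with suitable implied constants and with $\tilde\Omega$ hiding logarithms of $1/\epsilon$ and $1/\delta$:
\begin{itemize}
\item[(i)] $\beta\in[0,1)$, $m=\Omega\bigl((\rho^{-2}\epsilon^{-1})^{1/(1-\beta)}\bigr)$, $T=\Omega(\rho^{-2}\epsilon^{-2})$, $\eta=\Theta(\rho^{-2}\epsilon^{-2}T^{-1}m^{2\beta-1})$, $n=\tilde\Omega(\rho^{-2}\epsilon^{-4})$;
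\item[(ii)] $\beta=0$, $m=\Theta(\rho^{-2}\epsilon^{-3/2}\log(1/\epsilon))$, $T=\Theta(\rho^{-2}\epsilon^{-1}\log^2(1/\epsilon))$, $\eta=\Theta(m^{-1})$, $n=\tilde\Omega(\rho^{-2}\epsilon^{-2})$.
\end{itemize}
\end{corollary}

Our standing condition on $m$ is weaker than the original one, which has $\log(2n/\delta)$ in place of $\log(2/\delta)$. In (ii), the original statement suppresses the factor $\rho^{-2}$ in $n$. Appendix~\ref{app:relation} explains why this factor is implicit there, and also recovers the original generalization bound.

\subsection{Proof Idea}
Assume the hypotheses of Theorem~\ref{thm:opt}. Since $\sigma'$ is $K_2$-Lipschitz,
\[
\|g_w-\phi\|\le K_2m^{-1/2}\|\Theta-\Theta^{(0)}\|=K_2m^{\beta-1}\|w\|\le\frac{\|w\|}{2R^2}.
\]
Since $F_0=0$, we also have $F_w-\ip w\phi=\int_0^1\ip{w}{g_{sw}-\phi}\,ds$, which is at most $\|w\|^2/(4R^2)$ in absolute value. Hence, at training and test points alike,
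\begin{equation}\label{eq:taylor}
\|g_w-\phi\|\le1/R\quad\text{and}\quad|F_w-\ip w\phi|\le1\qquad\text{whenever }\|w\|\le2R.
\end{equation}
This is all we need to know about the nonlinearity of the network.

Assumption (A4) suggests the reference point
\[
u=R\,m^{-1/2}\bigl(a_rv(\theta_r^{(0)})\bigr)_{r=1}^m,\qquad\|u\|\le R.
\]
The first proposition says that $u$ fits the sample in the linearized model.

\begin{proposition}\label{prop:reference}
With probability at least $1-\delta/2$, we have $\E_n[e^{-\ip u\phi}]\le e^{-L}$.
\end{proposition}

The second says that gradient descent moves toward $u$ until the loss is small. In particular, it cannot leave the region of \eqref{eq:taylor} before then.

\begin{proposition}\label{prop:step}
On the event of Proposition~\ref{prop:reference}, if $\|w_t-u\|\le R$, then
\[
\|w_{t+1}-u\|^2\le\|w_t-u\|^2-h\bigl(2\risk(w_t)-\epsilon\bigr).
\]
\end{proposition}

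The third concerns linear functions only. Put $G(w)=\E_\nu[q(\ip w\phi)]$ and $G_n(w)=\E_n[q(\ip w\phi)]$.

\begin{proposition}\label{prop:linear}
Fix the initialization. With probability at least $1-\delta/2$ over $S$, every $w\in\Real^{md}$ satisfies
\[
G(w)\le12\,G_n(w)+\frac{2K_1^2\|w\|^2+4\log(2/\delta)}{n}.
\]
\end{proposition}

By \eqref{eq:shift} and \eqref{eq:taylor}, we have $\err\le4G$ and $G_n\le e\,\risk$ on the ball of radius $2R$. Proposition~\ref{prop:linear} therefore turns a small training loss of the network into a small test error. The complete proofs are in Appendices~\ref{app:main}--\ref{app:gen}.

\section{Conclusion}
We have proved the theorem of Nitanda, Chinot, and Suzuki from one decreasing distance and two exponential moments, under weaker requirements on the width, the sample size, and the initialization. The generalization step uses only that the network is within a constant of a bounded linear model whose features do not depend on the sample. It may therefore be useful for other architectures in which such an estimate is available.

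\begin{thebibliography}{99}
\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem[Chen et~al.(2021)]{chen}
Z.~Chen, Y.~Cao, D.~Zou, and Q.~Gu. How much over-parameterization is sufficient to learn deep ReLU networks? \emph{ICLR}, 2021. arXiv:1911.12360.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem[Ji and Telgarsky(2020)]{jt}
Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020. arXiv:1909.12292.

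\bibitem[Langford and Shawe-Taylor(2002)]{langford}
J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. \emph{NIPS}, 2002.

\bibitem[Li et~al.(2025)]{li}
Y.~Li, Y.~Lei, Z.-C.~Guo, and Y.~Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. \emph{NeurIPS}, 2025. arXiv:2510.02779.

\bibitem[McAllester(2003)]{mcallester}
D.~McAllester. Simplified PAC-Bayesian margin bounds. \emph{COLT}, 2003.

\bibitem[Nakakita(2024)]{nakakita}
S.~Nakakita. Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055, 2024.

\bibitem[Nitanda et~al.(2019)]{ncs}
A.~Nitanda, G.~Chinot, and T.~Suzuki. Gradient descent can learn less over-parameterized two-layer neural networks on classification problems. arXiv:1905.09870, 2019.

\bibitem[Novikoff(1962)]{novikoff}
A.~B.~J.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

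\bibitem[Srebro et~al.(2010)]{srebro}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.

\bibitem[Taheri and Thrampoulidis(2024)]{tt}
H.~Taheri and C.~Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2302.09235.

\bibitem[Taheri et~al.(2025)]{ttm}
H.~Taheri, C.~Thrampoulidis, and A.~Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. \emph{ICLR}, 2025. arXiv:2410.10024.

\bibitem[Wu et~al.(2024)]{wu}
J.~Wu, P.~L.~Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024. arXiv:2402.15926.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Auxiliary Result}
\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
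If a random variable $Z$ takes values in $[-K,K]$, then $\E[e^{s(Z-\E Z)}]\le e^{s^2K^2/2}$ for all $s\in\Real$.
\end{lemma}

\section{Proofs of Main Results}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Work on the event of Proposition~\ref{prop:reference}. Initially $\|w_0-u\|^2\le R^2$. By Proposition~\ref{prop:step} and induction, each step $t<t_*$ lowers $\|w_t-u\|^2$ by more than $h\epsilon$. Since $Th\epsilon\ge R^2$, there are fewer than $T$ such steps. Thus $t_*<T$ and $\|w_{t_*}\|\le\|w_{t_*}-u\|+\|u\|\le2R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
With probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:opt} and Proposition~\ref{prop:linear} both hold. Then \eqref{eq:taylor} applies to $w=w_{t_*}$. If $F_w(z)\le0$, then $\ip w{\phi(z)}\le1$, and so $q(\ip w{\phi(z)})\ge q(1)>1/4$. Hence $\err(w)\le4G(w)$. On the sample, \eqref{eq:taylor} and \eqref{eq:shift} give
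\[
G_n(w)\le\E_n[q(F_w-1)]\le e\,\E_n[q(F_w)]\le e\,\risk(w)\le e\,\epsilon.
\]
Insert these bounds and $\|w\|\le2R$ into Proposition~\ref{prop:linear}, and note that $48e<131$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{thm:gen} with $\epsilon/262$ in place of $\epsilon$, so that $L=O(\log(1/\epsilon))$. For large $C$, the first two inequalities in \eqref{eq:simple}, together with $m\ge m^{1-\beta}$ and the standing condition on $m$, imply \eqref{eq:conditions}. The third makes the last term in Theorem~\ref{thm:gen} at most $\epsilon/2$.

In both (i) and (ii) we have $h=O(1)$ and $m^{1-\beta}=\Omega(\rho^{-2}\epsilon^{-1})$. The product $hT$ is $\Theta(\rho^{-2}\epsilon^{-2})$ in (i) and $\Theta(\rho^{-2}\epsilon^{-1}\log^2(1/\epsilon))$ in (ii). Since $\log^2(1/\epsilon)\le1/\epsilon$, both settings satisfy \eqref{eq:simple}.
\end{proof}

\section{Proofs for Global Convergence}
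\begin{proof}[Proof of Proposition~\ref{prop:reference}]
Fix $S$, and let $\E_0$ and $\Prob_0$ refer to the initialization. For each example,
\[
\ip u\phi=\frac{2R}{m}\sum_{r=1}^{m/2}y\,\sigma'(\theta_r^{(0)\top}x)\,x^\top v(\theta_r^{(0)}).
\]
The summands are independent, lie in $[-K_1,K_1]$, and have mean at least $\rho$. By Lemma~\ref{lem:hoeffding},
\[
\E_0[e^{-p\ip u\phi}]\le\exp\bigl(-pR\rho+p^2R^2K_1^2/m\bigr)\qquad(p>0).
\]
Take $p=m\rho/(4K_1^2R)$, which is at least $1$ by \eqref{eq:conditions}. Jensen's inequality gives $(\E_n[e^{-\ip u\phi}])^p\le\E_n[e^{-p\ip u\phi}]$. Since $L=R\rho/2$, Markov's inequality yields
\[
\Prob_0\bigl[\E_n[e^{-\ip u\phi}]>e^{-L}\bigr]
\le\exp\Bigl(-\frac{pR\rho}{2}+\frac{p^2R^2K_1^2}{m}\Bigr)
=\exp\Bigl(-\frac{m\rho^2}{16K_1^2}\Bigr)\le\frac\delta2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Write $w=w_t$. Since $\|w-u\|\le R$ and hence $\|w\|\le2R$, \eqref{eq:taylor} gives
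\[
\ip{g_w}{w-u}\le\ip\phi{w-u}+1\le F_w-\ip u\phi+2.
\]
Also $\|\E_n[q(F_w)g_w]\|^2\le K_1^2\,\E_n[q(F_w)]$, because $0\le q\le1$. Put $A=\ip u\phi-2-hK_1^2/2$. Expanding the square with \eqref{eq:gd}, we obtain
\[
\|w_{t+1}-u\|^2-\|w-u\|^2
\le2h\,\E_n[q(F_w)(F_w-A)]
\le2h\,\E_n[\ell(A)-\ell(F_w)],
\]
where the last step is the convexity of $\ell$, as $q=-\ell'$. Finally, $\E_n[\ell(F_w)]=\risk(w)$ and
\[
\E_n[\ell(A)]\le\E_n[e^{-A}]\le e^{2+hK_1^2/2-L}=\epsilon/2.\qedhere
\]
\end{proof}

\section{Proof for the Generalization Bound}\label{app:gen}
\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Put $D(w)=n\bigl(G(w)/2-G_n(w)\bigr)$. Since $e^{-s}\le1-s/2$ on $[0,1]$ and the examples are independent, each fixed $w$ satisfies
\[
\E_S[e^{D(w)}]\le e^{nG(w)/2}\bigl(1-G(w)/2\bigr)^n\le1.
\]
Let $\xi\sim N(0,K_1^{-2}I_{md})$ be independent of $S$. By Fubini's theorem and Markov's inequality, $\E_\xi[e^{D(\xi)}]\le2/\delta$ with probability at least $1-\delta/2$ over $S$. Fix such an $S$ and any $w$. Translating the Gaussian integral by $w$ and applying Jensen's inequality, we get
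\begin{equation}\label{eq:translate}
\log\frac2\delta
\ge\log\E_\xi\Bigl[e^{D(w+\xi)-K_1^2\ip w\xi-K_1^2\|w\|^2/2}\Bigr]
\ge\E_\xi[D(w+\xi)]-\frac{K_1^2\|w\|^2}{2}.
\end{equation}
It remains to remove the noise. For each example, $\zeta=\ip\xi\phi$ is a centered Gaussian of variance at most $1$. Therefore, for all $s\in\Real$,
\[
\tfrac12\,q(s)\le\E_\xi[q(s+\zeta)]\le q(s)\,\E_\xi[1+e^{-\zeta}]\le(1+\sqrt e)\,q(s)\le3\,q(s).
\]
The first inequality holds because $q$ is decreasing and $\Prob[\zeta\le0]\ge1/2$. The second uses monotonicity when $\zeta\ge0$ and \eqref{eq:shift} when $\zeta<0$. Taking $s=\ip w\phi$ and averaging over examples gives $\E_\xi[D(w+\xi)]\ge n\bigl(G(w)/4-3G_n(w)\bigr)$. Together with \eqref{eq:translate}, this proves the claim.
\end{proof}

\section{Relationship to the Original Statements}\label{app:relation}
The proof of the main theorem is now complete, and this section only compares formulations. Theorems 2 and 3 of \citet{ncs} are time-averaged optimization estimates that serve there as steps toward the main theorem. We neither use nor reprove them.

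\paragraph{The factor $\rho^{-2}$ in setting (ii).}
Their Corollary 3 prints $n=\tilde\Omega(\epsilon^{-2})$ in this setting. It is deduced from their Theorem 4, whose complexity term is then of order at least $\rho^{-1}n^{-1/2}$, so the implied constant contains $\rho^{-2}$. No dimension-free statement can omit this factor. Take $\sigma(s)=s$, $y=1$, and $x$ uniform on the standard basis of $\Real^d$. Then (A4) holds with $v\equiv d^{-1/2}(1,\dots,1)$ and $\rho=d^{-1/2}$. Every iterate outputs $0$ on each basis vector that is absent from $S$, so its error is at least $1-n\rho^2$.

\paragraph{The generalization bound with a margin parameter.}
Their Theorem 4 bounds $\min_{t<T}\err(\Theta^{(t)})$ in terms of a free parameter $\gamma>0$. It follows from our Theorem~\ref{thm:gen} up to a constant factor, which may depend on $K_1$ and $K_2$. Indeed, since $\err\le1$ and $\min\{1,s\}\le\sqrt s$, our bound implies
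\begin{equation}\label{eq:slow}
\err(w_{t_*})=O\Bigl(\epsilon+\frac{L}{\rho\sqrt n}+\sqrt{\frac{\log(2/\delta)}{n}}\Bigr).
\end{equation}

Put $\tau=\rho^2hT$. In the first case of their theorem, the hypotheses imply $m\ge16K_1^2\rho^{-2}\log(2n/\delta)$, $hK_1^2\le4$, and $m^{1-\beta}\ge4K_2\rho^{-2}\sqrt\tau$. The stated bounds are at least a constant multiple of
\begin{equation}\label{eq:original}
\frac{e^\gamma}{\sqrt\tau}+\frac{\sqrt\tau}{\gamma\rho\sqrt n}+\sqrt{\frac{\log(2/\delta)}{n}}.
\end{equation}
We may assume that $\tau$ and $n$ exceed a large absolute constant and that $\gamma\le\log\tau$, since otherwise \eqref{eq:original} is bounded below by a positive constant. Take $\epsilon=\min\{\tau,n\}^{-1/2}$. Then $L\le\log\min\{\tau,n\}$ and $4\log^2\tau\le\sqrt\tau$. It follows that \eqref{eq:conditions} holds and that $L\le\sqrt\tau/\gamma$, so \eqref{eq:slow} is at most a constant multiple of \eqref{eq:original}.

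The second case is setting (ii). There the first two terms of \eqref{eq:original} are replaced by $e^\gamma\epsilon+\log^2(1/\epsilon)/(\gamma\rho\sqrt n)$. As before, we may assume that $\epsilon$ is small and that $\gamma\le\log(1/\epsilon)$. The claim then follows from \eqref{eq:slow} with $L=O(\log(1/\epsilon))$.

\end{document}
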